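# Amplified Concentrated Differential Privacy and a Square-Root Law for Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling amplifies pure and approximate differential privacy, but not zero-concentrated differential privacy (zCDP). We show that zCDP has an amplification theorem nonetheless. Every $\rho$-zCDP mechanism on $m$ records can be turned into a mechanism on $m/\gamma$ records that is nearly as accurate as the subsampled one and is $(1+o(1))\gamma^2\rho$-zCDP when $\rho\log m\to0$. The constant $1$ is optimal. For general $\rho\le1$, the transformation costs an extra factor $O(e^{2\sqrt{\rho\log m}})$ in samples, and the constant $2$ in the exponent is optimal. As a consequence, the zCDP sample complexity of every nontrivial solvable task is asymptotic to a constant times $\rho^{-1/2}$, at all but countably many error levels. The transformation is information-theoretic and is not efficient in general.

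## 1 Introduction

Differential privacy (DP) limits what the output of an algorithm reveals about any one record (Dwork et al., 2006). Much of its theory rests on rules that hold for every mechanism, such as composition, group privacy and amplification. Amplification lets us buy privacy with data. For $\epsilon\le1$, running an $\epsilon$-DP mechanism on a random $\gamma$-fraction of the records gives an $O(\gamma\epsilon)$-DP mechanism (Kasiviswanathan et al., 2011). An algorithm designed for one privacy level therefore yields algorithms for all stricter levels.

Zero-concentrated DP (Bun and Steinke, 2016, following Dwork and Rothblum, 2016) bounds the Rényi divergences of all orders by a single parameter $\rho$. It composes by addition, and groups of size $k$ have parameter $k^2\rho$. One would expect a matching amplification rule: $k$ times as much data should improve $\rho$ to $\rho/k^2$.

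Subsampling does not provide this rule. Wang, Balle and Kasiviswanathan (2019) show that the Rényi divergence of the subsampled Gaussian mechanism has a phase transition. It shrinks by about $\gamma^2$ at low orders and hardly at all at high orders, so $\rho$ does not improve. This failure was one motivation for truncated CDP (Bun et al., 2018), which gives up the high orders. It leaves a basic question: *can zCDP be amplified by some other transformation, and how much data does this take?*

We answer this question using the *ternary* method of Wang et al., which compares two neighboring output distributions under the law of a third. Our contributions are as follows.

**(i)** We give an amplification theorem for arbitrary zCDP mechanisms (Theorem 7), to our knowledge the first. It holds at all Rényi orders at once, with no dependence on the size or structure of the input and output spaces. When $\rho\log m$ is small, the new parameter is $(1+o(1))\gamma^2\rho$.

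**(ii)** We show that the cost of amplification changes at $\rho\approx1/\log m$ (Theorem 9). Below this point, improving $\rho$ to $\rho'$ takes $\Theta(m\sqrt{\rho/\rho'})$ samples in the worst case. Well above it, for $\rho'\ll\rho\le1$, a further factor $e^{(2+o(1))\sqrt{\rho\log m}}$ is necessary and sufficient. Even going from $\rho=1$ to $\rho'=1/2$ can cost a factor larger than any power of $\log m$.

**(iii)** We show that a better sampling scheme would not suffice. An amplifier may have to read a constant fraction of its input (Proposition 10).

**(iv)** We prove that $\sqrt\rho$ times the sample complexity of any task converges as $\rho\to0$, at all but countably many error levels (Theorem 12). Bun and Steinke (2016, Section 1.4) asked for a characterization of sample complexity under zCDP. Our result determines its asymptotic dependence on $\rho$, though not the task-dependent constant.

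We close with a remark on scope. Our transformation evaluates the output density of the given mechanism on exponentially many inputs. The results describe what is statistically possible under zCDP, and they do not give a faster way to train private models.

## 2 Background and Related Work

This section fixes notation and reviews earlier work on amplification. Logarithms are natural, and all spaces are standard Borel.

**Concentrated differential privacy.** Two datasets in $\mathcal X^m$ are *adjacent* if they differ in at most one position. For positive functions $p,q$ on an output space $\Theta$ with reference measure $\mu$, write
$$H_\lambda(p,q):=\int p^{1+\lambda}q^{-\lambda}\,d\mu .$$
For probability densities, $\log H_\lambda$ is the cumulant generating function of the privacy loss, and $\lambda^{-1}\log H_\lambda$ is the Rényi divergence of order $1+\lambda$. We also use $H_\lambda$ for functions of mass less than one.

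**Definition 1 (zCDP).** A mechanism $\mathcal M:\mathcal X^m\to\Theta$ is $\rho$-zCDP if its output distributions on any two adjacent datasets are mutually absolutely continuous, with densities $p,q$ satisfying $H_\lambda(p,q)\le e^{\rho\lambda(\lambda+1)}$ for all $\lambda>0$.

All output distributions of a zCDP mechanism have the same null sets. We take $\mu$ to be one of them and write $f_z:\Theta\to(0,\infty)$ for a jointly measurable density of $\mathcal M(z)$.

We use three facts from Bun and Steinke (2016). Post-processing preserves zCDP, and so does mixing with data-independent weights. Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. We also need the following standard consequence of the definition.

**Lemma 2.** If $\mathcal M$ is $\rho$-zCDP and $E$ is an event of positive probability, then $\sqrt{\log(1/\Pr[\mathcal M(X)\in E])}$ changes by at most $\sqrt\rho$ between adjacent datasets.

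*Proof.* Let the two probabilities be $e^{-a}$ and $e^{-b}$. Hölder's inequality on $E$ gives $e^{-(1+\lambda)a+\lambda b}\le e^{\rho\lambda(\lambda+1)}$. Thus $b\le(1+1/\lambda)a+(1+\lambda)\rho$. The infimum over $\lambda>0$ is $(\sqrt a+\sqrt\rho)^2$. ∎

**Subsampling and the phase transition.**

**Definition 3 (Subsample).** Given $n$ records, $\mathsf{subsample}$ draws an ordered sample of $m$ of them uniformly without replacement. We write $\gamma=m/n$.

To see why subsampling fails for zCDP, let $\mathcal M$ release a count with Gaussian noise of variance $1/(2\rho)$. Let $q,p$ be its densities at counts $0,1$. Changing one record of the all-zero dataset changes the subsampled output from $q$ to $(1-\gamma)q+\gamma p$, and
$$H_\lambda\big((1-\gamma)q+\gamma p,\ q\big)\ge\gamma^{1+\lambda}e^{\rho\lambda(\lambda+1)} .$$
Letting $\lambda\to\infty$ shows that $\mathcal M\circ\mathsf{subsample}$ is not $\rho'$-zCDP for any $\rho'<\rho$.

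**The ternary method.** Wang et al. (2019) bound the Rényi DP (Mironov, 2017) of a subsampled mechanism through the quantity $\mathbb E_r|(p-q)/r|^j$, where $p,q,r$ come from three mutually adjacent datasets. The third distribution appears because the changed record is usually not sampled, so its effect is measured under the output for some other record. Joint convexity reduces the mixture over subsamples to one such triple. An expansion in $p/q-1$, whose linear term has mean zero, then gives the factor $\gamma^2$. Our proof uses each of these steps, with the mixture replaced by a nonlinear mean.

**Statistical tasks.**

**Definition 4 (Sample complexity).** A *task* $T$ is a family of distributions on $\mathcal X$, each with a measurable set of correct outputs. We write $n_T(\rho,\xi)$ for the least $n\ge1$ such that some $\rho$-zCDP mechanism, given $n$ independent samples from any distribution in the family, errs with probability at most $\xi$. If there is no such $n$, we set $n_T(\rho,\xi)=\infty$.

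**Other Related Work.** Sharp Rényi bounds for Poisson subsampling appear in Zhu and Wang (2019) and Steinke (2022), and a coupling framework in Schuchardt et al. (2024). These works analyze the subsampled mechanism itself, so they cannot improve its zCDP parameter.

The closest result is that of Bun et al. (2018). For suitably small $\rho$ and $\gamma$, they obtain the zCDP inequality with parameter $13\gamma^2\rho$, but only at orders up to $\log(1/\gamma)/(4\rho)$. We cover all orders.

Another route is to convert to pure DP and then subsample. For query release, Bun and Steinke (2016, Theorem 1.11) give a conversion whose sample cost is quadratic in $m$. The purification of Lin et al. (2025) converts approximate DP to pure DP, but needs $\log(1/\delta)$ to grow with the dimension or log-cardinality of the output space. Our cost is $m^{1+o(1)}$ for fixed privacy parameters, for every task.

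## 3 Our Results

We first state the amplification theorem, then examine its optimality, and finally apply it to the high-privacy limit.

### 3.1 Privacy Amplification for zCDP

Subsampling takes an arithmetic mean of output densities, and one large term can dominate that mean. A geometric mean gives each term a fixed small influence, but it may have almost no mass, so that normalizing it destroys accuracy. We interpolate between the two. Below, $\mathbb E_j$ denotes the average over $j\in[k]$.

**Definition 5 (Clipped mean).** For $s>0$, let $\mathcal V_s=\{v\in[e^{-s},e^s]^k:\mathbb E_jv_j=1\}$. For $a\in(0,\infty)^k$, set
$$A_s(a):=\exp\Big(\max_{v\in\mathcal V_s}\ \mathbb E_j\Big[v_j\log\frac{a_j}{v_j}\Big]\Big).$$

This is the Gibbs variational formula with bounded weights. It tends to the geometric mean as $s\to0$ and to the arithmetic mean as $s\to\infty$. Such functionals are known in risk theory as optimized certainty equivalents (Ben-Tal and Teboulle, 2007). Bounding weights to limit influence is also familiar from private boosting (Bun, Carmosino and Sorrell, 2020).

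**Definition 6 (Amplified mechanism).** Let $\mathcal M:\mathcal X^m\to\Theta$ have densities $f_z$. Given $n=km$ records, the mechanism $\mathcal M^{k,s}$ arranges them in uniformly random order in an $m\times k$ array $X=(x_{ij})$. It sets $g^X_z=f_z$ for $z\in\mathcal X^m$. For $i=m,\dots,1$ and $z\in\mathcal X^{i-1}$, it sets
$$g^X_z(\theta):=A_s\big(g^X_{(z,x_{i1})}(\theta),\dots,g^X_{(z,x_{ik})}(\theta)\big).\tag{1}$$
It outputs a sample from the density proportional to $G_X:=g^X_\emptyset$.

With arithmetic means in (1), this would be exactly $\mathcal M\circ\mathsf{subsample}$.

**Theorem 7 (Amplification of zCDP).** Let $\mathcal M:\mathcal X^m\to\Theta$ be $\rho$-zCDP with $\rho>0$. Choose $L\ge1$, put
$$s=\rho+2\sqrt{\rho L},\qquad \beta=m\,s\,e^{-L},$$
and suppose that $\beta\le1/2$. For every integer $k\ge1$, with $\gamma=1/k$, the following hold.

1. *Accuracy.* For every dataset $X\in\mathcal X^{km}$ and every event $E$,
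$$\Pr[\mathcal M^{k,s}(X)\in E]\le\frac{1}{1-\beta}\,\Pr[\mathcal M\circ\mathsf{subsample}(X)\in E].$$
2. *Privacy.* The mechanism $\mathcal M^{k,s}$ is $Ce^{2s}\gamma^2\rho$-zCDP, where
$$C=\inf_{u>0}\frac{e^{\eta+2wu+u^2}-1}{u^2},\qquad \eta=\log\frac{2-e^{-2s}}{1-\beta},\qquad w=\sqrt\eta+\sqrt\rho .$$

The proof is in Appendix A. We make a few remarks before describing it.

**Generality.** For any $m$ and $\rho$, a large enough $L$ makes $\beta$ as small as desired. The parameter $\beta$ measures a loss of accuracy, and the privacy guarantee has no failure probability. The accuracy bound is multiplicative, so it preserves arbitrarily small error probabilities, and all expected nonnegative losses, up to the factor $1/(1-\beta)$. None of $s,\beta,C$ depends on $k$.

**Size of the Constant.** We always have $\eta\le\log4$. Taking $u=1/(1+w)$ gives $2wu+u^2\le2$, so $C\le4e^2(1+w)^2$. In particular,
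$$C\le300\quad\text{whenever }\rho\le1.\tag{2}$$

**High Privacy.** When $\rho\log m$ is small, the losses in Theorem 7 vanish.

**Corollary 8.** Take $L=\log(em)$. As $\rho\log(em)\to0$, we have $\beta=o(1)$, and $\mathcal M^{k,s}$ is $(1+o(1))\gamma^2\rho$-zCDP, uniformly in $k$ and $\mathcal M$.

*Proof.* Here $s\to0$ and $\beta=s/e\to0$, so $w\to0$. Since $\eta\le w^2$, taking $u=w^{1/3}$ gives $C\le(e^{(u+w)^2}-1)/u^2=1+O(w^{2/3})$. ∎

**Proof Idea.** The proof has three parts. First, we show that the clipped mean retains the joint convexity inequality for $H_\lambda$, and that each entry affects it through an exponent of at most $e^s/k$. Second, we follow a changed record through (1). The other $m-1$ rows cost nothing in privacy. The row containing the record turns the moment of order $\lambda$ into a ternary moment $\int r\,(p/q)^t$ with $t=e^s\lambda/k$. This rescaling of the order removes the phase transition. Third, we normalize, and use an expansion in the linearized privacy loss to handle the low orders.

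### 3.2 A lower bound on the cost of amplification

We next ask whether the factor $e^s$ is needed. We allow arbitrary new algorithms, which need not resemble the given one. Define
$$N(m,\rho,\rho'):=\sup\big\{n_T(\rho',1/5)\ :\ T\text{ is a task with }n_T(\rho,1/10)\le m\big\}.$$

**Theorem 9 (Cost of amplification).** There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\rho'\le\rho\le1$ and $m^2\rho\ge32$. Put $\epsilon=2\sqrt{\rho\log m}$ and $\epsilon'=2\sqrt{\rho'\log m}$. Then
$$c_1\,m\,\frac{e^{\epsilon}-1}{e^{\epsilon'}-1}\ \le\ N(m,\rho,\rho')\ \le\ c_2\,m\,e^{\epsilon}\sqrt{\frac{\rho}{\rho'}} .$$

Some lower bound on $m^2\rho$ is needed, since otherwise the given mechanism is nearly independent of its data. The proof uses two tasks. We keep the notation and assumptions of Theorem 9 for both. The first is handled by a packing argument in the style of Bun and Steinke (2016).

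**Proposition 10.** There is a task $T$ with $n_T(\rho,1/10)\le m$ and $n_T(\rho',1/5)\ge\frac16m\sqrt{\rho/\rho'}$. Moreover, suppose a $\rho'$-zCDP mechanism solves $T$ with error $1/5$ from $n\le m^2\rho/32$ samples, and reads at most $b$ of them, at adaptively chosen positions. Then $b\ge\frac16m\sqrt{\rho/\rho'}$.

*Proof.* Let $\mathcal X=\Theta=[U]$ with $U=\lceil e^{m^2\rho/8}\rceil$. The distributions are point masses, and the task is to output the point. Add Gaussian noise of variance $1/\rho$ to the histogram and report the index of its largest entry. This is $\rho$-zCDP, and its error probability is at most $(U-1)e^{-m^2\rho/4}\le e^{-4}<1/10$.

Now let $\mathcal A$ be $\rho'$-zCDP with error at most $1/5$, and let it read at most $b\le n$ of its $n$ records. Some $y$ has probability at most $1/U$ under $\mathcal A(1,\dots,1)$. By averaging, there is a set $S$ of $b$ positions such that, with probability at least $\frac45\binom nb^{-1}$, the run $\mathcal A(y,\dots,y)$ reads only positions in $S$ and outputs $y$.

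The same runs occur on the dataset that equals $y$ on $S$ and $1$ elsewhere. This dataset is within $b$ replacements of $(1,\dots,1)$, so Lemma 2 gives
$$m\sqrt{\rho/8}\le\sqrt{\log U}\le\sqrt{\log\Big(\tfrac54\tbinom nb\Big)}+b\sqrt{\rho'} .$$
The first term on the right is at most $\frac12m\sqrt{\rho/8}$ if $b=n$. The same holds if $n\le m^2\rho/32$, because $\frac54\binom nb\le e^n$. Both claims follow from $1/(2\sqrt8)>1/6$. ∎

The second task is solved by subsampled randomized response, which Cheu and Nayak (2024) also use for private sampling. We exploit its small zCDP parameter. Harrison and Manurangsi (2025) prove a related logarithmic saving for randomized response on large alphabets.

**Proposition 11.** If $\epsilon>3$, there is a task $T$ with $n_T(\rho,1/10)\le m$ and $n_T(\rho',1/5)\ge c\,m(e^\epsilon-1)/(e^{\epsilon'}-1)$, where $c>0$ is an absolute constant.

*Proof.* Let $d=\lfloor m(e^\epsilon-1)/8\rfloor\ge2m$ and $\mathcal X=\Theta=[d]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, let $D_\sigma$ be uniform on $\{(i,\sigma_i):i\in[d]\}$. The task is to output a point in the support of $D_\sigma$.

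*An algorithm with $m$ samples.* With probability $4/5$, output a uniformly random record. Otherwise output a uniform element of $\Theta$. The error probability is $1/10$. A point that occurs $h$ times in the dataset is output with probability $\frac{4h}{5m}+\frac1{10d}$.

Let $p\ne q$ be the output distributions on adjacent datasets. Exactly one point $y$ has $p(y)>q(y)$. There $p(y)-q(y)=\frac4{5m}$, and the ratio $r=p(y)/q(y)$ is at most $R:=1+8d/m\in[17,e^\epsilon]$. Therefore
$$H_\lambda(p,q)-1\le p(y)(r^\lambda-1)=\frac4{5m}\cdot\frac{r^{1+\lambda}-r}{r-1}\le\frac4{5m}\cdot\frac{R^{1+\lambda}-R}{R-1}\le\frac{e^{\epsilon\lambda}-1}{m}.$$
The second inequality holds because chord slopes of the convex function $r^{1+\lambda}-r$ increase.

The Kearns–Saul inequality (Kearns and Saul, 1998; see Berend and Kontorovich, 2013, for a proof) states that for $0<\pi<1/2$ and real $t$,
$$\log(1-\pi+\pi e^t)\le\pi t+\frac{1-2\pi}{4\log((1-\pi)/\pi)}\,t^2 .$$
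Take $\pi=1/m$, noting that $m\ge6$. The coefficient of $t^2$ is at most $1/(4\log m)$, since $\log\frac m{m-1}\le\frac{2\log m}m$. Hence $\log H_\lambda(p,q)\le\epsilon\lambda/m+\rho\lambda^2$. Finally, $\epsilon/m\le\epsilon^2/(4\log m)=\rho$, because $4(\log m)/m<3<\epsilon$. The algorithm is thus $\rho$-zCDP.

*A lower bound for $\rho'$.* Let $\mathcal A$ be $\rho'$-zCDP, with $n$ samples and error at most $1/5$. For an output $y$, put
$$\phi_y(X)=\max\{\Pr[\mathcal A(X)=y],\ 1/(5d)\}.$$
The quantity $\sqrt{\log(1/\phi_y)}$ is at most $\sqrt{\log(5d)}$. By Lemma 2, it changes by at most $\sqrt{\rho'}$ between adjacent datasets. So $\log\phi_y$ changes by at most $\epsilon'':=2\sqrt{\rho'\log(5d)}$.

Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Passing from $D_{\sigma^i}$ to $D_\sigma$ moves mass $1/d$ from one point to another. Making this change for one sample multiplies $\mathbb E\phi_y$ by at most $1+(e^{\epsilon''}-1)/d$. Write $P_\sigma$ for the output law under $D_\sigma$. Changing the samples one at a time gives
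$$P_\sigma(y)\le e^{n(e^{\epsilon''}-1)/d}\Big(P_{\sigma^i}(y)+\frac1{5d}\Big).$$
Take $y=(i,\sigma_i)$, which is correct for $\sigma$ and wrong for $\sigma^i$. Sum over $i$ and average over uniform $\sigma$. This yields $\frac45\le e^{n(e^{\epsilon''}-1)/d}\cdot\frac25$, so
$$n\ge\frac{d\log2}{e^{\epsilon''}-1}.$$
Since $\log(5d)\le\log m+\epsilon\le(\sqrt{\log m}+1)^2$, we have $\epsilon''\le\epsilon'+2\sqrt{\rho'}$. Also $2\sqrt{\rho'}\le\min\{2,\epsilon'\}$, and so $e^{\epsilon''}-1\le(e^2+1)(e^{\epsilon'}-1)$. The claim follows from $d\ge m(e^\epsilon-1)/16$. ∎

*Proof of Theorem 9.* If $\epsilon>3$, the lower bound is Proposition 11. If $\epsilon\le3$, then $(e^\epsilon-1)/(e^{\epsilon'}-1)\le e^3\epsilon/\epsilon'=e^3\sqrt{\rho/\rho'}$, and Proposition 10 applies.

For the upper bound, put $a=\sqrt{\log m}$ and apply Theorem 7 with $L=(a+2)^2$. Then $s\le\epsilon+5$ and $\beta\le(2a+5)e^{-4a-4}\le5e^{-4}<1/2$. By (2), the choice $k=\lceil e^{\epsilon+5}\sqrt{300\rho/\rho'}\rceil$ gives $\rho'$-zCDP. A subsample of independent draws consists of $m$ independent draws, so the error probability is at most $2\cdot\frac1{10}$. ∎

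### 3.3 A Square-Root Law for Sample Complexity

Because Corollary 8 has leading constant $1$, it gives exact asymptotics. Let $\xi_0(T)$ be the infimum of the worst-case error probability over mechanisms that ignore their data. Let $\xi_\infty(T)$ be the same infimum over all zCDP mechanisms, with any sample size and any finite parameter.

**Theorem 12 (Square-root law).** For every task $T$, the limit
$$\kappa_T(\xi):=\lim_{\rho\to0}\sqrt\rho\;n_T(\rho,\xi)$$
exists in $[0,\infty]$ for all but countably many $\xi\in(0,1)$. It is positive and finite when $\xi_\infty(T)<\xi<\xi_0(T)$.

The proof is in Appendix B. There we also show that the constant $1$ in Corollary 8 cannot be lowered by any transformation.

## 4 Numerical Examples and Discussion

The table evaluates Theorem 7 for $m=10^6$ at the stated values of $L$ and $u$. The last two columns are rounded up and hold for every $k$.

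| $\rho$ | $L$ | $u$ | $\beta$ | New zCDP parameter |
|---|---|---|---|---|
| $10^{-2}$ | 17 | 0.6 | 0.035 | $102\,\gamma^2\rho$ |
| $10^{-4}$ | 15 | 0.6 | 0.024 | $5.7\,\gamma^2\rho$ |
| $10^{-6}$ | 14 | 0.5 | 0.007 | $2.2\,\gamma^2\rho$ |

In each row, the best general guarantee for subsampling is still $\rho$, however small $\gamma$ is.

To compare the bounds in Theorem 9, call $N/(m\sqrt{\rho/\rho'})$ the *overhead*. Since $\sqrt{\rho/\rho'}=\epsilon/\epsilon'$, the overhead lies between
$$c_1\,\frac{e^{\epsilon-\epsilon'}}{1+\epsilon}\qquad\text{and}\qquad c_2\,e^{\epsilon}.$$

**High Privacy Regime.** If $\rho\log m=O(1)$, the overhead is $\Theta(1)$ for every $\rho'\le\rho$.

**Low Privacy Regime.** If $\rho\log m\to\infty$ and $\rho'\le\rho/2$, the overhead is $e^{\Theta(\sqrt{\rho\log m})}$. If also $\rho'/\rho\to0$, it is $e^{(2+o(1))\sqrt{\rho\log m}}$. Pure DP has no such regime at privacy parameters below $1$.

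The bounds do not match up to a constant in the second regime. They differ by a factor $O((1+\epsilon)e^{\epsilon'})$. In particular, we have not determined the constant in the exponent when $\rho'/\rho$ is fixed.

## 5 Conclusion

We have shown that every zCDP mechanism can be amplified at the rate suggested by group privacy. The rate is attained with the optimal constant when $\rho\log m$ is small, and otherwise with a subpolynomial overhead that cannot be avoided. The proof extends the ternary analysis of subsampling to a clipped mean of output densities.

Two questions remain. One is whether the lower bound in Theorem 9 is tight up to a constant for all parameters. The other is which classes of mechanisms admit an efficient amplifier.

## Appendix A: Proofs for Section 3.1

We first prove Theorem 7 from three lemmas, and then prove the lemmas. Throughout, $A=A_s$ and integrals are with respect to $\mu$.

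### A.1 Proof of Theorem 7

**Part 1: The Clipped Mean and Ternary Moments.**

**Lemma 13 (Properties of the clipped mean).** Let $a,b\in(0,\infty)^k$ and $\lambda>0$.

(a) $A(a)\le\mathbb E_ja_j$.

(b) $A(a)^{1+\lambda}A(b)^{-\lambda}\le\mathbb E_j\big[a_j^{1+\lambda}b_j^{-\lambda}\big]$.

(c) If $a$ and $b$ agree outside coordinate $j$, and $t=e^s\lambda/k$, then
$$\big(A(a)/A(b)\big)^\lambda\le(a_j/b_j)^t+1-e^{-2s}.$$

(d) With $j,l$ independent and uniform on $[k]$,
$$\mathbb E_ja_j-A(a)\le\mathbb E_{j,l}\Big[a_j\log\frac{a_j}{a_l}\,\mathbf 1\{a_j>e^sa_l\}\Big].$$

The next lemma says that measuring the privacy loss under a third neighbor costs nothing in the worst case.

**Lemma 14 (Ternary moments).** For positive functions $p,q,r$ and $t>0$,
$$\int r\,(p/q)^t\le\max\{H_t(p,q),\,H_t(r,q)\}.$$

**Part 2: Following the Recursion.** Fix the arrangement of the records. For $z\in\mathcal X^i$, the function $g^X_z$ depends on $X$ only through rows $i+1,\dots,m$.

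*Privacy of the prefix.* We claim that for every $i$, all adjacent $z,z'\in\mathcal X^i$ and all $t>0$,
$$H_t(g^X_z,g^X_{z'})\le e^{\rho t(t+1)}.\tag{3}$$
For $i=m$ this is the hypothesis on $\mathcal M$. If $z,z'\in\mathcal X^{i-1}$ are adjacent, then so are $(z,x_{ij})$ and $(z',x_{ij})$ for each $j$. Integrating Lemma 13(b) gives
$$H_t(g^X_z,g^X_{z'})\le\mathbb E_jH_t\big(g^X_{(z,x_{ij})},g^X_{(z',x_{ij})}\big),$$
which proves (3) by downward induction. Likewise, Lemma 13(a) gives $\int g^X_z\le1$ for every $z$, and
$$G_X\le\mathbb E_{j_1,\dots,j_m}f_{(x_{1j_1},\dots,x_{mj_m})}.\tag{4}$$

*Loss of mass.* Fix $z\in\mathcal X^{i-1}$ and write $a_j=g^X_{(z,x_{ij})}$. Take $t=\sqrt{L/\rho}$, so that $ts\ge1$. For $\ell>s$ we have $\ell\le se^{(\ell-s)/s}\le se^{t(\ell-s)}$. Apply this with $\ell=\log(a_j/a_l)$. The prefixes $(z,x_{ij})$ and $(z,x_{il})$ are adjacent, so (3) gives
$$\int a_j\log\frac{a_j}{a_l}\,\mathbf 1\{a_j>e^sa_l\}\le se^{-ts}H_t(a_j,a_l)\le se^{\rho t(t+1)-ts}=se^{-L}.$$
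By Lemma 13(d), $\int g^X_z\ge\mathbb E_j\int a_j-se^{-L}$. Induction over the $m$ rows yields
$$Z_X:=\int G_X\ \ge\ 1-mse^{-L}=1-\beta.\tag{5}$$
Divide (4) by $Z_X$ and average over the random arrangement. The tuple $(x_{1j_1},\dots,x_{mj_m})$ is then a uniform ordered subsample, which proves the accuracy statement.

*Changing one record.* Let $X,X'$ differ only at position $(i,j)$. Fix $\lambda>0$, and now put $t=e^s\lambda/k$. For $z\in\mathcal X^{i-1}$, write
$$r_l=g^X_{(z,x_{il})}\quad(l\in[k]),\qquad p=r_j,\qquad q=g^X_{(z,x'_{ij})}.$$
Rows $i+1,\dots,m$ agree in the two arrays. Thus $g^X_z=A(r_1,\dots,r_k)$, and $g^{X'}_z$ is the same expression with its $j$th entry changed from $p$ to $q$. The functions $p,q,r_l$ come from three mutually adjacent prefixes. By Lemma 13(a) and (c), Lemma 14 and (3),
$$\begin{aligned}
H_\lambda(g^X_z,g^{X'}_z)&\le\mathbb E_l\int r_l\big[(p/q)^t+1-e^{-2s}\big]\\
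&\le e^{\rho t(t+1)}+1-e^{-2s}\ \le\ (2-e^{-2s})\,e^{\rho t(t+1)}.
\end{aligned}$$
This bound holds for every $z\in\mathcal X^{i-1}$. Rows $i-1,\dots,1$ also agree in the two arrays, so Lemma 13(b) carries the bound through them unchanged. We conclude that
$$H_\lambda(G_X,G_{X'})\le(2-e^{-2s})\,e^{\rho t(t+1)},\qquad t=e^s\gamma\lambda.\tag{6}$$

**Part 3: Normalization and Low Orders.** Put $P=G_X/Z_X$ and $Q=G_{X'}/Z_{X'}$. Let $\tau=e^s\gamma\sqrt\rho$ and $u=\tau\lambda$, so that $\rho t(t+1)=u^2+\sqrt\rho\,u$. We have
$$H_\lambda(P,Q)=Z_X^{-1}(Z_{X'}/Z_X)^\lambda H_\lambda(G_X,G_{X'}).$$
Hence (5) and (6) give
$$\log H_\lambda(P,Q)\le\eta+u^2+\sqrt\rho\,u+\lambda\log(Z_{X'}/Z_X).\tag{7}$$

To bound the last term, exchange $X$ and $X'$ in (7) and use $H_\lambda(Q,P)\ge1$. This shows that $\lambda\log(Z_{X'}/Z_X)\le\eta+u^2+\sqrt\rho\,u$ for every $\lambda>0$. Choosing $u=\sqrt\eta$ gives
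$$\log(Z_{X'}/Z_X)\le\tau(2\sqrt\eta+\sqrt\rho).$$
Substituting into (7), we obtain for all $\lambda>0$
$$\log H_\lambda(P,Q)\le B(\tau\lambda),\qquad B(u):=\eta+2wu+u^2.\tag{8}$$
By symmetry, (8) also holds for $H_\lambda(Q,P)$.

The bound (8) is not yet zCDP, because it does not vanish at $\lambda=0$. The following lemma removes this defect. It uses the convexity of power divergences in their order; Simić (2007) proves the stronger property of log-convexity.

**Lemma 15 (One order controls all lower orders).** For positive probability densities $P,Q$ and $0<\lambda\le\lambda_0$,
$$\frac{H_\lambda(P,Q)-1}{\lambda(\lambda+1)}\le\frac{\max\{H_{\lambda_0}(P,Q),\,H_{\lambda_0}(Q,P)\}-1}{\lambda_0(\lambda_0+1)}.$$

Fix $u_0>0$. Put $\lambda_0=u_0/\tau$ and $C_0=(e^{B(u_0)}-1)/u_0^2$. Since $B(u)/u^2$ is decreasing, for $\lambda\ge\lambda_0$ we have
$$\log H_\lambda(P,Q)\le\frac{B(u_0)}{u_0^2}\,\tau^2\lambda^2\le C_0\tau^2\lambda(\lambda+1).$$
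For $\lambda\le\lambda_0$, Lemma 15 and (8) give
$$\log H_\lambda(P,Q)\le H_\lambda(P,Q)-1\le\frac{e^{B(u_0)}-1}{\lambda_0^2}\,\lambda(\lambda+1)=C_0\tau^2\lambda(\lambda+1).$$
Taking the infimum over $u_0$ shows that the mechanism is $C\tau^2$-zCDP for each fixed arrangement. The arrangement is chosen independently of the data, so $\mathcal M^{k,s}$ has the same guarantee. Finally, $C\tau^2=Ce^{2s}\gamma^2\rho$. ∎

### A.2 Proof of the Properties of the Clipped Mean

*Proof of Lemma 13.* For any $v\in\mathcal V_s$ and positive vector $c$, Jensen's inequality with weights $v_j/k$ gives
$$\mathbb E_j[v_j\log(c_j/v_j)]\le\log\mathbb E_jc_j.\tag{9}$$
This proves (a).

Let $v$ attain the maximum for $a$. It is also feasible for $b$, so
$$\log A(a)-\log A(b)\le\mathbb E_j[v_j\log(a_j/b_j)].\tag{10}$$
It follows that
$$(1+\lambda)\log A(a)-\lambda\log A(b)\le\mathbb E_j\Big[v_j\log\frac{a_j^{1+\lambda}b_j^{-\lambda}}{v_j}\Big],$$
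and (9) gives (b).

For (c), the right side of (10) equals $(v_j/k)\log(a_j/b_j)$. Put $y=(a_j/b_j)^t$ and $\nu=e^{-s}v_j\in[e^{-2s},1]$. By the weighted AM–GM inequality,
$$\big(A(a)/A(b)\big)^\lambda\le y^\nu\le\nu y+1-\nu\le y+1-e^{-2s}.$$

For (d), both sides are homogeneous of degree one, so assume $\mathbb E_ja_j=1$. We build feasible weights by moving mass between pairs of entries. Set
$$W_{jl}=a_j-(a_j-e^sa_l)_++(a_l-e^sa_j)_+,\qquad v_j=\mathbb E_lW_{jl}.$$
The two positive parts have the same average over $(j,l)$, so $\mathbb E_jv_j=1$. There are three cases.

1. If $a_j>e^sa_l$, then $W_{jl}=e^sa_l<a_j$.
2. If $e^{-s}a_l\le a_j\le e^sa_l$, then $W_{jl}=a_j$.
3. If $a_l>e^sa_j$, then $W_{jl}=a_l-(e^s-1)a_j$, so $a_j<e^{-s}a_l<W_{jl}<a_l$.

In every case $e^{-s}a_l\le W_{jl}\le e^sa_l$. Averaging over $l$ shows that $v\in\mathcal V_s$. By convexity of $y\mapsto y\log(y/a_j)$,
$$1-A(a)\le-\log A(a)\le\mathbb E_j\Big[v_j\log\frac{v_j}{a_j}\Big]\le\mathbb E_{j,l}\Big[W_{jl}\log\frac{W_{jl}}{a_j}\Big].$$
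The last summand is nonpositive in cases 1 and 2, and at most $a_l\log(a_l/a_j)$ in case 3. Exchanging the names of $j$ and $l$ gives (d). ∎

### A.3 Proofs of the Moment Inequalities

*Proof of Lemma 14.* Pointwise,
$$r\,(p/q)^t=\big(r^{1+t}q^{-t}\big)^{\frac1{1+t}}\big(p^{1+t}q^{-t}\big)^{\frac t{1+t}}.$$
Hölder's inequality bounds the integral by $H_t(r,q)^{1/(1+t)}H_t(p,q)^{t/(1+t)}$, which is at most the stated maximum. ∎

*Proof of Lemma 15.* Let $Y=P/Q-1>-1$. For every real $\lambda$, Taylor's formula gives
$$(1+Y)^{1+\lambda}=1+(1+\lambda)Y+\lambda(\lambda+1)\,Y^2\int_0^1(1-\omega)(1+\omega Y)^{\lambda-1}\,d\omega .$$
Since $\mathbb E_QY=0$, for $\lambda\notin\{-1,0\}$ we obtain
$$\frac{H_\lambda(P,Q)-1}{\lambda(\lambda+1)}=S(\lambda):=\mathbb E_Q\Big[Y^2\int_0^1(1-\omega)(1+\omega Y)^{\lambda-1}\,d\omega\Big].$$
The function $S:\mathbb R\to[0,\infty]$ is a nonnegative mixture of exponentials in $\lambda$, so it is convex. Hence $S(\lambda)\le\max\{S(\lambda_0),S(-1-\lambda_0)\}$ on $[-1-\lambda_0,\lambda_0]$. The claim follows because $H_{-1-\lambda_0}(P,Q)=H_{\lambda_0}(Q,P)$ and $\lambda(\lambda+1)$ takes the same value at both endpoints. ∎

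## Appendix B: Proofs for Section 3.3

*Proof of Theorem 12.* Let $\underline\kappa(\xi)$ and $\overline\kappa(\xi)$ be the lower and upper limits of $\sqrt\rho\,n_T(\rho,\xi)$ as $\rho\to0$. Both are nonincreasing in $\xi$.

Suppose a $\rho$-zCDP mechanism with $m$ samples has error at most $\xi$. Apply Theorem 7 with $k=\lceil e^s\sqrt{C\rho/\rho'}\rceil$ and let $\rho'\to0$. Since $s,\beta,C$ do not depend on $k$,
$$\overline\kappa(\xi')\le m\,e^s\sqrt{C\rho}\qquad\text{whenever }\xi'\ge\xi/(1-\beta).\tag{11}$$

We claim that $\overline\kappa(\xi')\le\underline\kappa(\xi)$ for all $\xi'>\xi$. We may assume $\underline\kappa(\xi)<\infty$. Choose $\rho_r\to0$ such that $m_r=n_T(\rho_r,\xi)$ satisfies $m_r\sqrt{\rho_r}\to\underline\kappa(\xi)$. Then $\rho_r\log(em_r)\to0$. With $L=\log(em_r)$, the proof of Corollary 8 gives $\beta\to0$ and $e^s\sqrt C\le1+o(1)$. The claim follows from (11).

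Consequently $\overline\kappa=\underline\kappa$ at every continuity point of the monotone function $\underline\kappa:(0,1)\to[0,\infty]$. This excludes at most countably many points.

If $\xi>\xi_\infty(T)$, some zCDP mechanism has worst-case error below $\xi$. Taking $L$ large in (11) shows that $\overline\kappa(\xi)<\infty$.

For positivity, $\rho$-zCDP bounds the Kullback–Leibler divergence between adjacent outputs by $\rho$. By Pinsker's inequality and the triangle inequality, the output on any dataset of size $n$ is within total variation distance $n\sqrt{\rho/2}$ of the output on one fixed dataset. A mechanism with error $\xi$ therefore satisfies $\xi_0(T)\le\xi+n\sqrt{\rho/2}$. Hence $\underline\kappa(\xi)\ge\sqrt2\,(\xi_0(T)-\xi)$. ∎

**Optimality of the Constant in Corollary 8.** Suppose that, for some fixed $k$ and $0<c<1$, a transformation achieved the parameter $c\gamma^2\rho$ with an $o(1)$ increase in error as $\rho\log(em)\to0$. Let $T$ be the task of distinguishing two point masses, for which $\xi_\infty=0$ and $\xi_0=1/2$. Choose a continuity point $\xi\in(0,1/2)$ of $\underline\kappa$, so that $0<\kappa_T(\xi)<\infty$.

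Apply the transformation to mechanisms with $n_T(\rho,\xi)$ samples, and let $\rho\to0$. This gives $\underline\kappa(\xi')\le\sqrt c\,\kappa_T(\xi)$ for every $\xi'>\xi$, which contradicts continuity at $\xi$. ∎
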